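# Optimal Alignment of (Temporal) Knowledge Bases Has No Data Complexity Dichotomy unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aligning a knowledge base means editing its data at minimum cost so that it is consistent and entails a given query. Fernández Gil, Patrizi, Perelli and Turhan solved this problem for $\mathcal{ALC}$, with and without time. We ask whether their upper bounds can be refined into a classification of the data complexity for each fixed TBox and query, as is possible for entailment. We show that, with unit costs and the query $\exists x.\mathsf{Goal}(x)$, alignment realizes a whole scale of padded versions of 3SAT. If $\mathrm P\ne\mathrm{NP}$, it follows that alignment is neither tractable nor NP-hard for some TBox, and that both tractability and NP-hardness are $\Sigma^0_2$-complete properties of the TBox. Under the Exponential Time Hypothesis, each running time $n^{\Theta(\log^j n)}$, for $j=1,2,\dots$, is optimal for some TBox.

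## 1 Introduction

A system that recognizes situations by answering ontology-mediated queries can miss a situation because a few observations are wrong. Fernández Gil, Patrizi, Perelli and Turhan [1] proposed *alignment* to measure such errors: find the cheapest insertions and removals after which the data entails the query. For the description logic $\mathcal{ALC}$, they give a doubly exponential algorithm for knowledge bases (KBs) and a triply exponential one for temporal knowledge bases (TKBs).

In this application the TBox and the query are written once, and only the data changes. The natural refinement of these bounds is therefore a classification that tells us, for each TBox and query, whether alignment is tractable in the size of the data.

Both ingredients of alignment have such a classification. For a fixed $\mathcal{ALC}$ TBox and a query $\exists x.A(x)$, non-entailment is a constraint satisfaction problem (CSP) with a computable finite template [3]. Hence entailment is in P or coNP-complete, and a decidable criterion separates the two cases [4, 5]. Restoring consistency by removals of minimum total weight is a finite-valued CSP, and these are also either tractable or NP-hard [6].

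In this paper, we show that alignment itself has no such classification, under standard complexity assumptions. We use unit costs, require the aligned knowledge base to be consistent, and fix the query $\exists x.\mathsf{Goal}(x)$. The following hold for both KB and TKB Alignment.

- If $\mathrm P\neq\mathrm{NP}$, alignment is NP-intermediate for some $\mathcal{ALC}$ TBox.
- If $\mathrm P\neq\mathrm{NP}$, the TBoxes with tractable alignment form a $\Sigma^0_2$-complete set, and so do those with NP-hard alignment. Neither set is even recursively enumerable.
- For each integer $j\ge1$, there is a TBox for which alignment takes time $n^{O(\log^j n)}$ but, under the Exponential Time Hypothesis (ETH), not $n^{o(\log^j n)}$.

For all the TBoxes we construct, consistency, entailment and minimum repair take polynomial time. So does finding an alignment with at most one edit more than the optimum.

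Related tasks have been studied for whole languages. They include size-bounded abduction [10], cost-based query semantics [11], and database repairs for missing answers [12]. The closest results on individual TBoxes are by Lutz and Wolter [8]. They show that query entailment has no dichotomy, and that its tractability is undecidable, once *functional roles* are added to $\mathcal{ALC}$ (assuming $\mathrm P\ne\mathrm{NP}$). Hernich et al. [9] extend this to other logics with equality or counting. Like the earlier construction with inequalities by Feder and Vardi [7], these proofs make the data form a grid on which a machine runs. Plain $\mathcal{ALC}$ lacks the features they use.

Our construction uses no grid. We view each individual as computing Boolean functions of the chosen repair. The TBox can demand that two such functions are equal, because otherwise some repair exposes the difference and the instance becomes trivial. We show that these equalities suffice to force an input with many relevant choices to be large.

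We borrow three ideas. Hiding auxiliary predicates in complex concepts comes from [8]. The final diagonalization adapts Impagliazzo's padding proof of Ladner's theorem [14, 15]. Our way of restarting a faulty simulation resembles Mayr's for lossy counter machines [16].

All proofs are given in the Appendix.

## 2 Preliminaries

This section fixes the alignment problems and the satisfiability problems with which we compare them.

### 2.1 Knowledge Bases and Alignment

We use the standard syntax and semantics of $\mathcal{ALC}$. A TBox is a finite set of concept inclusions. An ABox is a finite set of assertions $A(a)$ and $r(a,b)$, where $A$ is a concept name and $r$ a role name. Inputs and edits may use any names.

**Definition 1 (KB Alignment [1]).** Fix a TBox $\mathcal T$ and a Boolean query $\phi$. A *solution* for an input ABox $\mathcal A$ is an ABox $\mathcal A'$ such that $(\mathcal T,\mathcal A')$ is consistent and entails $\phi$. Its *cost* is $|\mathcal A\setminus\mathcal A'|+|\mathcal A'\setminus\mathcal A|$. KB Alignment asks for a solution of minimum cost, if there is one.

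In *TKB Alignment*, the input is a nonempty sequence $\mathcal A_0\cdots\mathcal A_\ell$. A model is an infinite sequence of models of $\mathcal T$ over one domain, whose $i$-th member satisfies $\mathcal A_i$ for $i\le\ell$. A query without temporal operators is evaluated at time $0$. Besides editing assertions, one may add an empty ABox at cost $1$, or delete $\mathcal A_i$ at cost $|\mathcal A_i|+1$. We require the result to have a model. This agrees with the algorithm of [1], which only produces ABoxes consistent with $\mathcal T$.

The *threshold version* of either problem asks whether there is a solution of cost at most a given number. Throughout, $\phi_0=\exists x.\mathsf{Goal}(x)$. Equivalence and NP-hardness refer to polynomial-time Turing reductions. We use ETH [17] only through its consequence that 3SAT with $m$ variables cannot be solved in time $2^{o(m)}$.

### 2.2 Padded Satisfiability

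A function $t:\mathbb N_{\ge1}\to\mathbb N$ is *admissible* if it is nondecreasing and the binary form of $t(k)$ can be computed from $1^k$ in space $O(k)$, output included. For $m\ge1$, let

$$\kappa(m)=\lceil\log_2m\rceil+1,\qquad g_t(m)=\sum_{i=0}^{t(\kappa(m))}\binom mi ,$$

and let $g_t(0)=1$. The function $g_t$ is nondecreasing and computable in time polynomial in $m$.

**Definition 2 (Padded 3SAT).** $\mathrm{SAT}_t$ is the set of pairs $(\psi,1^N)$ such that $\psi$ is a satisfiable 3-CNF whose number $m$ of variables satisfies $g_t(m)\le N$.

**Lemma 1.** *Let $t$ be admissible.*

1. *If $t$ is bounded, then $\mathrm{SAT}_t$ is NP-complete.*
2. *If $t(k)\ge2^k$ for almost all $k$, then $\mathrm{SAT}_t\in\mathrm P$.*
3. *If $t$ is unbounded and $\mathrm P\ne\mathrm{NP}$, then $\mathrm{SAT}_t$ is not NP-hard.*

We compute $t$ on a *sweeping machine*. This is a deterministic machine with a finite alphabet $\Gamma$ and a tape of $k\ge1$ initially blank cells. It starts in state $s_0$ at position $1$. Each of its finitely many states is *ordinary*, *ticking* or *halting*.

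- In an ordinary state $s$ at a position $i\le k$, it reads a symbol $a$. If $\delta(s,a)=(s',a')$, it writes $a'$, enters $s'$ and moves to $i+1$.
- In an ordinary state $s$ at position $k+1$, it enters $\delta(s,\dashv)$ and returns to position $1$.
- In a ticking state $s$, it only changes its state to $\delta(s)$. Such a step is a *tick*.

**Lemma 2.** *For every admissible $t$, some sweeping machine halts after exactly $t(k)$ ticks on $k$ cells, for all $k\ge1$. It takes $2^{O(k)}$ steps, and it can be constructed from a machine for $t$ and its space bound.*

## 3 The Padding Calculus

Fix an admissible $t$ and a machine as in Lemma 2. We define a finite set of rules under which certifying $m$ choices takes about $g_t(m)$ steps. Section 4 turns these rules into a TBox.

### 3.1 Switches and Values

Fix concept names $P_0,P_1,Q_0,Q_1$ and an ABox $\mathcal A$.

**Definition 3 (Conflicts, repairs and switches).** A *conflict* is a subset of $\mathcal A$ of the form $\{P_0(x),P_1(x)\}$ or $\{Q_0(x),Q_1(x)\}$. A *repair* is obtained from $\mathcal A$ by removing exactly one member of each conflict. A *switch* is an individual $x$ such that $P_i(x),Q_j(x)\in\mathcal A$ for some $i,j$. It is *free* if it occurs in a conflict.

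For a switch $x$, a repair $\mathcal B$ contains exactly one $P_i(x)$ and exactly one $Q_j(x)$. Put $p_x(\mathcal B)=i$ and $q_x(\mathcal B)=j$, and let $e_x=p_x+q_x$. All operations on such functions are pointwise, and sums are taken modulo $2$. If $x$ is not free, $e_x$ is constant. The functions $e_x$ of the free switches take all combinations of values.

Our *values* are Boolean functions on repairs, of four sorts.

- A *bit* is a function $p_x$ or $q_x$.
- A *monomial* is $0$ or a product of functions $e_x$ with $x$ free. The empty product is $1$.
- A *polynomial* is a sum of monomials. The empty sum is $0$.
- A *formula* is a possibly empty conjunction of disjunctions of three bits.

A nonzero monomial $X$ determines its set of *factors* $e_x$, whose size is $\deg X$. We write $X\mid Y$ if $XY=Y$. For nonzero monomials, this is inclusion of the sets of factors.

Every polynomial $F$ is the sum of a unique set of nonzero monomials, and we identify $F$ with this set. Thus $X\in F$ and $|F|$ make sense. Adding a monomial $X\neq0$ to $F$ toggles its membership.

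### 3.2 Rules and Derivations

A *fact* is a predicate applied to values. The *axioms* are the facts $\mathsf{Var}(p_x,q_x)$ for the switches $x$. A *derivation* is a finite sequence of facts, each of which is an axiom or the head of a rule instance whose premises occur earlier.

In rules, $p,q$ range over bits, $S,U,W,X,Y$ over monomials, $D,F,R,T_a$ over polynomials, and $C$ over formulas. A monomial may stand in a polynomial position. A rule written without an arrow has no displayed premises. The first rules generate values:

$$\mathsf{Atom}(p+q)\leftarrow\mathsf{Var}(p,q)\tag{1}$$

$$\mathsf{Mon}(1);\qquad \mathsf{Mon}(XY)\leftarrow\mathsf{Atom}(X),\ \mathsf{Mon}(Y)\tag{2}$$

$$\mathsf{Pol}(0);\qquad \mathsf{Pol}(D+X)\leftarrow\mathsf{Pol}(D),\ \mathsf{Mon}(X)\tag{3}$$

The next rules build a formula $C$, collect its switches in $S$, and require a certificate for $S$. The second rule of (4) has one copy for each choice of $\ell_i\in\{p_i,q_i\}$, $i=1,2,3$.

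$$\begin{aligned}&\mathsf{Cnf}(1,1);\\ &\mathsf{Cnf}\Big(C\wedge(\ell_1\vee\ell_2\vee\ell_3),\ S\prod_{i=1}^3(p_i+q_i)\Big)\\&\qquad\leftarrow\mathsf{Cnf}(C,S),\ \mathsf{Var}(p_1,q_1),\ \mathsf{Var}(p_2,q_2),\ \mathsf{Var}(p_3,q_3)\end{aligned}\tag{4}$$

$$\mathsf{Root}(C,S)\leftarrow\mathsf{Cnf}(C,S),\ \mathsf{Cert}(S)\tag{5}$$

A repair with $S=1$ has $q_x=\neg p_x$ for every switch used in $C$. Finding a repair with $C=S=1$ is therefore an instance of 3SAT with at most $\deg S$ variables.

### 3.3 Forcing Long Derivations

It remains to make $\mathsf{Cert}(S)$ expensive. In all further rules, each monomial variable $X$ has an *implicit premise* $\mathsf{Mon}(X)$, and each polynomial variable $D$ has an implicit premise $\mathsf{Pol}(D)$.

**Selecting a tape.** A *chain* for $S\ne0$ is a polynomial $F=X_1+\dots+X_k$ with distinct monomials $X_1\mid\cdots\mid X_k\mid S$. Its members will serve as tape cells. Read from head to premises, the following rules split $S$ repeatedly and collect a chain.

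$$\mathsf{Cert}(S)\leftarrow\mathsf{Sel}(S,S,0)\tag{6}$$

$$\mathsf{Sel}(S,U,F)\leftarrow\mathsf{Split}(S,U,F),\ \mathsf{Split}(S,U,F+U)\tag{7}$$

$$\mathsf{Split}(S,XY,F)\leftarrow\mathsf{Sel}(S,X,F),\ \mathsf{Sel}(S,Y,F)\tag{8}$$

$$\mathsf{Split}(S,U,F)\leftarrow\mathsf{Atom}(U),\ \mathsf{Start}(S,F)\tag{9}$$

**Testing cells.** We need to test that $X$ divides every member of $D$, and that $X$ is a member of $D$.

$$\mathsf{Low}(X,0);\qquad\mathsf{Low}(X,D+XY)\leftarrow\mathsf{Low}(X,D)\tag{10}$$

$$\begin{aligned}&\mathsf{In}(S,F,X,X);\\&\mathsf{In}(S,F,X,D+Y)\leftarrow\mathsf{In}(S,F,X,D),\ \mathsf{Start}(S,F+X+Y)\end{aligned}\tag{11}$$

Rule (11) is the key step. A sound membership test would need the premise $Y\ne X$, which rules cannot express. We require a simulation on the tape $F+X+Y$ instead. If $X$ and $Y$ are distinct cells, this tape is shorter, and its simulation can be supplied beforehand. If $X=Y$, it is the same tape, so the *first* simulation on that tape cannot use this instance.

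**Running the machine.** Let $F=X_1+\dots+X_k$ be a chain for $S$. Let $\gamma$ be a configuration with state $s$, position $i$ and tape content $a_1\cdots a_k$. For a monomial $W$, define

$$\langle\gamma,W\rangle=\mathsf{Run}_s(S,F,W,R,\bar T),\quad\text{where } R=\sum_{j\ge i}X_j,\quad T_a=\sum_{j:\,a_j=a}X_j,\quad \bar T=(T_a)_{a\in\Gamma}.$$

Let $\bar T^0$ have $F$ in the component of the blank symbol and $0$ elsewhere. The simulation starts with

$$\mathsf{Start}(S,0);\qquad\mathsf{Start}(S,F)\leftarrow\mathsf{Run}_{s_0}(S,F,1,F,\bar T^0).\tag{12}$$

For each ordinary state $s$ and each transition $\delta(s,a)=(s',a')$, let $\bar T'$ result from $\bar T$ by adding $X$ to component $a$ and then to component $a'$. We take the rules

$$\begin{aligned}\mathsf{Run}_s(S,F,W,R,\bar T)\leftarrow{}&\mathsf{Low}(X,S),\ \mathsf{Low}(X,R),\ \mathsf{In}(S,F,X,R),\\&\mathsf{In}(S,F,X,T_a),\ \mathsf{Run}_{s'}(S,F,W,R+X,\bar T')\end{aligned}\tag{13}$$

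$$\mathsf{Run}_s(S,F,W,0,\bar T)\leftarrow\mathsf{Run}_{\delta(s,\dashv)}(S,F,W,F,\bar T).\tag{14}$$

In a ticking state $s$, the simulation branches over all factors of $S$ and multiplies $W$ by each:

$$\begin{aligned}&\mathsf{Run}_s(S,F,W,R,\bar T)\leftarrow\mathsf{All}_s(S,S,F,W,R,\bar T);\\&\mathsf{All}_s(1,S,F,W,R,\bar T);\\&\mathsf{All}_s(XU,S,F,W,R,\bar T)\\&\qquad\leftarrow\mathsf{Atom}(X),\ \mathsf{All}_s(U,S,F,W,R,\bar T),\ \mathsf{Run}_{\delta(s)}(S,F,WX,R,\bar T).\end{aligned}\tag{15}$$

Finally, each halting state $s$ has the rule

$$\mathsf{Run}_s(S,F,W,R,\bar T).\tag{16}$$

The next two lemmas determine the length of certificates up to a polynomial.

**Lemma 3.** *Over any ABox, a derivation that contains $\mathsf{Cert}(S)$ with $S\ne0$ has length at least $g_t(\deg S)$.*

**Lemma 4.** *For every nonzero monomial $S$ of degree $m\geq1$, a derivation of $\mathsf{Cert}(S)$ can be constructed in time polynomial in $m+g_t(m)$.*

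## 4 The Fixed-TBox Alignment Problem

We now construct a TBox for which every input either is trivial or encodes a derivation. We then vary $t$ to obtain the main results.

### 4.1 Encoding Derivations in $\mathcal{ALC}$

Each variable of a rule occurs as an argument of some premise, and we fix one such occurrence as its *source*. In (1)–(5) we take the first occurrence among the premises. In the other rules we take the implicit premise.

Let $\lambda$ be a rule with head predicate $\pi$ and premise predicates $\pi_1,\dots,\pi_n$, implicit premises included. Given tuples $\bar b_1,\dots,\bar b_n$ of the corresponding arities, assign to each variable the entry at its source. The tuples *match* $\lambda$ if the arguments of the $i$-th premise then evaluate to $\bar b_i$, for every $i$. Whether or not they match, $\mathrm{out}_\lambda(\bar b_1,\dots,\bar b_n)$ is the tuple to which the arguments of the head evaluate.

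These notions apply both to tuples of values and to tuples over $\{0,1\}$. All operations are pointwise. Hence tuples of values match iff they match at every repair, and $\mathrm{out}_\lambda$ commutes with evaluation at a repair.

**Definition 4 (The TBox $\mathcal T_t$).** Take a concept name $L_\lambda$ for each rule $\lambda$, and distinct role names $h$, $r_1,r_2,\dots$, and $h_{\pi,\bar b}$. Here $\pi$ is a predicate and $\bar b$ is a $0/1$-tuple of its arity. Put

$$H[\pi,\bar b]=\exists h_{\pi,\bar b}.\forall h.\bot .$$

The TBox $\mathcal T_t$ consists of the following inclusions, for all rules, predicates and $0/1$-tuples.

- **(T1)** $P_0\sqcap P_1\sqsubseteq\bot$ and $Q_0\sqcap Q_1\sqsubseteq\bot$.
- **(T2)** $P_i\sqcap Q_j\sqsubseteq H[\mathsf{Var},(i,j)]$.
- **(T3)** $L_\lambda\sqcap\exists r_1.H[\pi_1,\bar b_1]\sqcap\dots\sqcap\exists r_n.H[\pi_n,\bar b_n]\sqsubseteq H[\pi,\mathrm{out}_\lambda(\bar b_1,\dots,\bar b_n)]$.
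- **(T4)** The left-hand side of (T3) is included in $\mathsf{Goal}$ whenever $\bar b_1,\dots,\bar b_n$ do not match $\lambda$.
- **(T5)** $H[\pi,\bar b]\sqcap H[\pi,\bar b']\sqsubseteq\mathsf{Goal}$ for $\bar b\ne\bar b'$.
- **(T6)** $H[\mathsf{Root},(1,1)]\sqsubseteq\mathsf{Goal}$.

The *closure* of an ABox is obtained by treating each $H[\pi,\bar b]$ as a new, initially empty predicate and applying (T2)–(T6) exhaustively to the named individuals. Let $c(\mathcal A)$ be the number of conflicts in $\mathcal A$. Call $\mathcal A$ *positive* if $(\mathcal T_t,\mathcal B)\models\phi_0$ for some repair $\mathcal B$.

**Lemma 5.**

1. *An ABox is consistent with $\mathcal T_t$ iff it has no conflict. In that case, it entails $\phi_0$ iff its closure contains a $\mathsf{Goal}$ assertion.*
2. *The optimal cost of KB Alignment is $c(\mathcal A)$ if $\mathcal A$ is positive, and $c(\mathcal A)+1$ otherwise.*
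3. *The optimal cost of TKB Alignment is $\sum_ic(\mathcal A_i)$ if $\mathcal A_0$ is positive, and one more otherwise.*

Next, we read a derivation off an arbitrary input.

**Definition 5 (Support and coherence).** For each switch $x$, the pair $(\mathsf{Var},x)$ is *supported* and has $\mathrm{val}(\mathsf{Var},x)=(p_x,q_x)$. An *inference* is a tuple $(\lambda,v,w_1,\dots,w_n)$ such that $L_\lambda(v)\in\mathcal A$ and, for every $i$, $r_i(v,w_i)\in\mathcal A$ and $(\pi_i,w_i)$ is supported. It makes $(\pi,v)$ supported. Its *inputs* are the tuples $\mathrm{val}(\pi_i,w_i)$, and its *output* is their image under $\mathrm{out}_\lambda$.

We generate the supported pairs in some fixed order, and let $\mathrm{val}(\pi,v)$ be the output of the first inference that supports $(\pi,v)$. The ABox is *coherent* if it has no $\mathsf{Goal}$ assertion and every inference has matching inputs and the output $\mathrm{val}(\pi,v)$.

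**Lemma 6.**

1. *The values can be computed, and coherence can be decided, in polynomial time.*
2. *Every incoherent ABox is positive.*
3. *If $\mathcal A$ is coherent, the facts $\pi(\mathrm{val}(\pi,v))$, in order of generation, form a derivation of length $O(|\mathcal A|)$. Moreover, $\mathcal A$ is positive iff this derivation contains a fact $\mathsf{Root}(C,S)$ with $CS\ne0$.*

Combining this with Lemmas 3 and 4 gives the exact complexity of alignment for $\mathcal T_t$.

**Theorem 1.** *For every admissible $t$, unit-cost KB Alignment and TKB Alignment for $(\mathcal T_t,\phi_0)$ are equivalent to $\mathrm{SAT}_t$. So are their threshold versions, which belong to NP. Consistency, entailment of $\phi_0$, a minimum repair, and an alignment within one edit of the optimum can all be computed in polynomial time.*

The construction has three variants. Recall that a query is *bravely* entailed if some maximal consistent subset of the ABox entails it [13].

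**Proposition 1.** *For every admissible $t$, each of the following is equivalent to $\mathrm{SAT}_t$:*

1. *brave entailment of $\phi_0$ with respect to $\mathcal T_t$;*
2. *unit-cost KB Alignment for $\phi_0$ and a fixed $\mathcal{EL}_\bot$ TBox, on inputs over a suitable fixed signature;*
3. *unit-cost KB Alignment for $\mathsf{On}(a)\wedge\phi_0$ and a fixed $\mathcal{ALC}$ TBox, on inputs consistent with that TBox.*

### 4.2 Ruling Out a Classification

Explicit choices of $t$ give infinitely many quasi-polynomial running times.

**Theorem 2.** *For every integer $j\ge1$, there is an $\mathcal{ALC}$ TBox for which unit-cost KB and TKB Alignment with query $\phi_0$ can be solved in time $n^{O(\log^jn)}$ on inputs of size $n$. Under ETH, neither can be solved in time $n^{o(\log^jn)}$.*

Choosing $t$ by diagonalization needs only the assumption $\mathrm P\ne\mathrm{NP}$.

**Theorem 3.** *Assume $\mathrm P\ne\mathrm{NP}$. Consider the threshold version of unit-cost KB Alignment, or of unit-cost TKB Alignment, with query $\phi_0$.*

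1. *For some $\mathcal{ALC}$ TBox, the problem is in NP but is neither in P nor NP-hard.*
2. *The set of $\mathcal{ALC}$ TBoxes for which it is in P is $\Sigma^0_2$-complete.*
3. *The set of $\mathcal{ALC}$ TBoxes for which it is NP-hard is $\Sigma^0_2$-complete.*

## 5 Discussion and Future Work

Unless $\mathrm P=\mathrm{NP}$, the results of [1] cannot be completed by an effective classification of the tractable TBoxes. Every sufficient condition with checkable certificates misses some tractable TBox, and the same holds for NP-hardness. The obstacle needs no temporal operators, rigid names, negated queries or nonuniform costs. It lies in choosing among equally cheap repairs.

Our results concern exact optimization and data complexity. They do not address whether the combined complexity bounds of [1] are tight. Also, Proposition 1 covers consistent inputs only for KB Alignment.

The TBoxes $\mathcal T_t$ are artificial, and a classification may still exist for restricted languages. Two candidates are $\mathcal{ALC}$ TBoxes of role depth one and $\mathcal{EL}_\bot$ TBoxes whose inputs may use every name. Our way of hiding auxiliary predicates is unavailable in both.

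## A Proofs

### A.1 Proofs from Section 2

**Proof of Lemma 1.** Clearly $\mathrm{SAT}_t\in\mathrm{NP}$. If $t$ is bounded, then $g_t$ is polynomially bounded, and padding reduces 3SAT to $\mathrm{SAT}_t$. Under the assumption of Item 2, $g_t(m)=2^m$ for large $m$, so trying all assignments takes polynomial time.

For Item 3, note that for every $i$ we have $g_t(m)\ge\binom mi$ for large $m$. Suppose that 3SAT is decided in time $n^c$ with oracle $\mathrm{SAT}_t$. Queries that are malformed or violate $g_t(m)\le N$ can be answered directly. Every other query has $g_t(m)\le n^c$, which implies $m\le n^{1/8}$ for large $n$.

After deleting repeated clauses and renaming variables, the formula in such a query has length $O(m^3\log m)$. This is at most $\sqrt n$ for large $n$, so we can answer the query recursively. The running time satisfies $\tau(n)\le n^{O(1)}+n^c\,\tau(\sqrt n)$ and is thus polynomial. Hence $\mathrm P=\mathrm{NP}$. ∎

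**Proof of Lemma 2.** With a larger alphabet, the computation of $t(k)$ fits into $k$ cells. Simulate it with a marker for the head. A right move takes one sweep. The last cell, and the left neighbour of a marked cell, are found by advancing an auxiliary marker one cell per sweep. Then count the result down to zero, ticking once per decrement. A halting deterministic run repeats no configuration, so it has length $2^{O(k)}$. ∎

### A.2 Proofs from Section 3

**Proof of Lemma 3.** Let $m=\deg S$. The case $m=0$ is trivial, so assume $m\ge1$ and put $k=\kappa(m)$.

*Step 1: the derivation contains $\mathsf{Start}(S,F)$ for a chain $F$ with $k$ members.* By (6), it contains $\mathsf{Sel}(S,S,0)$. Follow premises backwards from this fact.

- From $\mathsf{Sel}(S,U,F)$, go to $\mathsf{Split}(S,U,F+U)$ if $U\notin F$ and $|F|<k$. Otherwise go to $\mathsf{Split}(S,U,F)$.
- From $\mathsf{Split}(S,U,F)$ obtained by (8) with $U=XY$, go to the premise for one of $X,Y$ of maximum degree.

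In the second case, the new monomial is a nonzero divisor of $U$ of degree at least $(\deg U)/2$. So all visited monomials have positive degree. Premises occur earlier, so the walk ends, and it ends at an application of (9). There $\deg U=1$.

The degrees thus fall from $m$ to $1$ and at most halve in each step. They therefore take at least $\lceil\log_2m\rceil+1=k$ distinct values. The final $F$ is a chain for $S$ with exactly $k$ members, and $\mathsf{Start}(S,F)$ is a premise of the last rule.

Fix this $F$. Let $\Delta$ be the part of the derivation strictly before the first occurrence of $\mathsf{Start}(S,F)$. It is itself a derivation.

*Step 2: the tests are sound in $\Delta$.* We claim:

- (a) If $\mathsf{Low}(X,D)\in\Delta$, then $X$ divides every member of $D$.
- (b) If $\mathsf{In}(S,F,X,D)\in\Delta$ and $X\ne0$, then $X\in D$.

Claim (a) holds because (10) writes $D$ as a sum of monomials $XY$. For (b), use induction along $\Delta$. The first rule of (11) gives $D=X$. In the second, $D=D'+Y$, where $X\in D'$ by induction and $\mathsf{Start}(S,F+X+Y)\in\Delta$. Since $\mathsf{Start}(S,F)\notin\Delta$, we have $Y\ne X$. Hence $X\in D$.

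*Step 3: $\Delta$ contains the run.* Let $\gamma_0,\dots,\gamma_z$ be the run on $k$ cells. Let $\mathcal W_i$ be the set of products of $j$ factors of $S$, with repetitions allowed, where $j$ is the number of ticks made before reaching $\gamma_i$. We show by induction on $i$ that

$$\langle\gamma_i,W\rangle\in\Delta\quad\text{for all }W\in\mathcal W_i.\tag{$*$}$$

Since $F\ne0$, the first occurrence of $\mathsf{Start}(S,F)$ comes from the second rule of (12). This gives $(*)$ for $i=0$. Now let $i<z$ and $W\in\mathcal W_i$, and consider the rule that produced $\langle\gamma_i,W\rangle$.

- *Rule (13).* By (a), $X\mid S$, so $X\ne0$. By (b), $X\in R$ and $X\in T_a$. By (a), $X$ divides all members of $R$. Hence the head is on a cell, this cell is $X$, and it holds $a$. The last displayed premise is therefore $\langle\gamma_{i+1},W\rangle$.
- *Rule (14).* Here $R=0$, so the head is at position $k+1$. The premise is $\langle\gamma_{i+1},W\rangle$.
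- *Rule (15).* Unfolding the $\mathsf{All}_s$ facts writes $S$ as a product of monomials $X$, each with $\mathsf{Atom}(X)\in\Delta$ and $\langle\gamma_{i+1},WX\rangle\in\Delta$. Each such $X$ is a constant or a single $e_x$. Since $S\ne0$, every factor of $S$ is among them.

This proves $(*)$. The set $\mathcal W_z$ contains all divisors of $S$ of degree between $1$ and $t(k)$, and $\mathcal W_0=\{1\}$. Different monomials $W$ give different facts. So $\Delta$ has at least $g_t(m)$ facts. ∎

**Proof of Lemma 4.** Put $k=\kappa(m)$. Place the factors of $S$ at the leaves of a full binary tree with at most $k$ nodes on each branch. Identify each node with the product of the leaves below it. Let $\mathcal F$ consist of all subsets of branches. Its members are chains for $S$, it is closed under subsets, and $|\mathcal F|\le m2^k<4m^2$.

We derive $\mathsf{Start}(S,F)$ for all $F\in\mathcal F$, in order of increasing size. Rule (12) covers $F=0$, so let $F\ne0$. Whenever $X\in D\subseteq F$, rule (11) derives $\mathsf{In}(S,F,X,D)$ by adding the members $Y$ of $D\setminus\{X\}$ one at a time. Its premises $\mathsf{Start}(S,F\setminus\{X,Y\})$ have already been derived. Similarly, (10) derives $\mathsf{Low}(X,D)$ in $|D|+1$ steps whenever $X$ divides all members of $D$.

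Now take the run on $|F|$ cells and derive the facts listed in $(*)$, from the last configuration to the first. Rule (16) covers the last configuration. Every other fact follows by (13), (14) or (15), using $O(m)$ auxiliary facts. The run has length $2^{O(k)}=m^{O(1)}$. Each $W$ divides $S$ and has degree at most $t(|F|)\le t(k)$, so there are at most $g_t(m)$ such monomials. Rule (12) then yields $\mathsf{Start}(S,F)$.

Next, traverse the tree from the leaves to the root. At a node $U$, use (9) or (8) to derive $\mathsf{Split}(S,U,F)$ for every subset $F$ of the path from the root to $U$. Then use (7) to derive $\mathsf{Sel}(S,U,F)$ for those subsets that omit $U$. At the root, (6) gives $\mathsf{Cert}(S)$.

Every monomial used divides $S$, and every polynomial used has at most $k$ members. Hence each implicit premise takes $O(mk)$ further steps by (1)–(3). The whole construction takes time polynomial in $m+g_t(m)$. ∎

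### A.3 Proofs from Section 4

**Proof of Lemma 5.** *Item 1.* A conflict violates (T1), and everything in the closure is entailed. Conversely, given an ABox without conflicts, define an interpretation as follows. Its domain consists of all individual names, each denoting itself, and one new element $d$. Concept and role names are interpreted as in the closure, with two additions:

- every individual name gets an $h$-loop;
- $v$ gets an $h_{\pi,\bar b}$-edge to $d$ whenever $H[\pi,\bar b](v)$ is in the closure.

Only $d$ satisfies $\forall h.\bot$. So $H[\pi,\bar b]$ holds exactly where the closure contains it, whatever assertions about $h$ and $h_{\pi,\bar b}$ the ABox has. The element $d$ satisfies no left-hand side of (T1)–(T6). Thus the interpretation is a model in which $\mathsf{Goal}$ holds exactly as in the closure.

*Item 2.* The conflicts are pairwise disjoint, and a solution must remove a member of each. So every solution costs at least $c(\mathcal A)$, and those of cost exactly $c(\mathcal A)$ are the repairs that entail $\phi_0$. Adding a $\mathsf{Goal}$ assertion to any repair gives a solution of cost at most $c(\mathcal A)+1$.

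*Item 3.* Deleting $\mathcal A_i$ costs more than $c(\mathcal A_i)$, and adding an ABox has positive cost. So a consistent result costs at least $\sum_ic(\mathcal A_i)$, with equality exactly when each $\mathcal A_i$ is replaced by a repair and nothing else changes.

The models from Item 1 share their domain and their interpretation of individual names. They can therefore be combined into a model of the TKB, using the model of the empty ABox after time $\ell$. Hence a sequence of repairs entails $\phi_0$ iff its first member does. One additional insertion at time $0$ always suffices. ∎

**Proof of Lemma 6.** *Item 1.* The rules are fixed, so there are $O(|\mathcal A|)$ supported pairs and polynomially many inferences. Each source has the sort of its variable, so all values have the intended sorts. We use the following canonical representations.

- A monomial is represented by $0$ or by its set of factors.
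- A polynomial is represented by its set of members. Each member is the value of a monomial term in the head of one of the $O(|\mathcal A|)$ inferences that define $\mathrm{val}$. So there are $O(|\mathcal A|)$ members.
- After constants are eliminated, a formula is a monotone CNF in independent variables, with at most three variables per clause. It is represented by its set of inclusion-minimal clauses, which the function determines.

Each operation and equality test in an inference takes polynomial time on these representations.

*Item 2.* By induction on the order of generation, using (T2) and (T3), the closure of every repair $\mathcal B$ contains

$$H[\pi,\mathrm{val}(\pi,v)(\mathcal B)](v)\quad\text{for every supported }(\pi,v).\tag{$**$}$$

If $\mathcal A$ contains a $\mathsf{Goal}$ assertion, it is positive. If the inputs of an inference do not match, they fail to match at some repair, and (T4) applies there. If the output of an inference differs from $\mathrm{val}(\pi,v)$, it differs at some repair, and (T3) and (T5) apply there.

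*Item 3.* In a coherent ABox, every inference is a rule instance. This gives the derivation.

The assertions in $(**)$ are now the only $H$-assertions in the closure of $\mathcal B$. Indeed, (T2) produces only such assertions. An application of (T3) to such assertions comes from an inference, and by coherence it produces another one. Consequently (T4) and (T5) never apply. So $\mathsf{Goal}$ is derived iff (T6) applies, that is, iff $C(\mathcal B)=S(\mathcal B)=1$ for some fact $\mathsf{Root}(C,S)$ in the derivation. ∎

**Proof of Theorem 1.** Lemma 5 gives the polynomial-time claims and membership in NP. It also shows that both threshold problems are equivalent to deciding positivity, and that an optimal solution reveals whether the input is positive.

Conversely, an ABox with a conflict is positive iff removing one of the two members of that conflict leaves a positive ABox. An oracle for positivity therefore finds a repair that entails $\phi_0$ whenever there is one. By Lemma 5, it yields optimal solutions. It remains to show that positivity is equivalent to $\mathrm{SAT}_t$.

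*From $\mathrm{SAT}_t$ to positivity.* Given $(\psi,1^N)$, first check that $g_t(m)\le N$. We may assume that $m\ge1$ and, by repeating literals, that every clause has exactly three. For each variable $x$, take the assertions $P_0(x),P_1(x),Q_0(x),Q_1(x)$. Obtain $C$ from $\psi$ by replacing each literal $x$ by $p_x$ and each literal $\neg x$ by $q_x$. Let $S=\prod_xe_x$.

By (4), Lemma 4 and (5), we can construct in polynomial time a derivation whose only $\mathsf{Root}$ fact is $\mathsf{Root}(C,S)$. Represent the axiom $\mathsf{Var}(p_x,q_x)$ by $x$. Represent every other line by a new individual $v$. Add $L_\lambda(v)$ for the rule $\lambda$ of that line, and an $r_i$-edge from $v$ to the individual of its $i$-th premise.

Each new individual has exactly one inference, which reproduces its line. So the ABox is coherent. By Lemma 6, it is positive iff $CS\ne0$. Since $S=1$ means that $q_x=\neg p_x$ for all $x$, this holds iff $\psi$ is satisfiable.

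*From positivity to $\mathrm{SAT}_t$.* Accept if $\mathcal A$ is incoherent. Otherwise, compute the derivation of Lemma 6 and let $N$ be its length. Consider each fact $\mathsf{Root}(C,S)$ in it with $S\ne0$. By (5), the derivation also contains $\mathsf{Cnf}(C,S)$ and $\mathsf{Cert}(S)$. Lemma 3 gives $g_t(\deg S)\le N$.

Unfolding (4) lists the clauses of $C$ and shows that $S$ is the product of $e_x$ over all switches used in them. So exactly $\deg S$ free switches are used, and all other bits in these clauses are constant. For a free switch, the condition $e_x=1$ either fixes both bits or leaves $p_x$ arbitrary and sets $q_x=\neg p_x$.

Substituting gives a 3-CNF $\psi$ with at most $\deg S$ variables that is satisfiable iff $CS\ne0$. As $g_t$ is nondecreasing, $(\psi,1^N)$ meets the padding condition. By Lemma 6, $\mathcal A$ is positive iff one of these pairs belongs to $\mathrm{SAT}_t$. ∎

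**Proof of Proposition 1.** *Item 1.* By Lemma 5, the repairs are exactly the maximal consistent subsets. So brave entailment is positivity.

*Item 2.* Replace each $H[\pi,\bar b]$ by a new concept name and exclude these names from inputs. The result is an $\mathcal{EL}_\bot$ TBox. The closure of a repair is now itself a model, so the proofs above apply unchanged.

*Item 3.* Take a new concept name $\mathsf{On}$ and new roles $u_P,u_Q$. Conjoin $\exists u_P.\mathsf{On}$ to the left-hand side of the first inclusion of (T1), and $\exists u_Q.\mathsf{On}$ to that of the second. Conjoin both to the left-hand side of (T2). The model from Lemma 5 shows that an ABox is consistent iff its assertions do not directly violate the new (T1). It also shows that a consistent ABox entails the query iff it contains $\mathsf{On}(a)$ and its closure contains a $\mathsf{Goal}$ assertion.

Let $\mathcal A$ be consistent, and put $\mathcal A^+=\mathcal A\cup\{\mathsf{On}(a)\}$. Every violation in $\mathcal A^+$ consists of $\mathsf{On}(a)$ and a triple

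$$\{P_0(x),P_1(x),u_P(x,a)\}\quad\text{or}\quad\{Q_0(x),Q_1(x),u_Q(x,a)\}.$$

These triples are pairwise disjoint. Let $c'$ be their number plus $|\mathcal A^+\setminus\mathcal A|$. The optimum is $c'$ or $c'+1$. A solution of cost $c'$ is obtained from $\mathcal A^+$ by removing exactly one member of each triple.

Suppose such a solution removes $u_P(x,a)$. Since $\mathcal A$ is consistent, $x$ has no other $u_P$-successor in $\mathsf{On}$, so (T2) cannot apply at $x$. Removing $P_0(x)$ instead therefore gives another solution of cost $c'$. The same holds for $Q$. So we may assume that no role assertion is removed.

Let $\mathcal A^\circ$ result from $\mathcal A^+$ by dropping the $P_i$-assertions of individuals with no $u_P$-successor in $\mathsf{On}$, and likewise for $Q$. The conflicts of $\mathcal A^\circ$ correspond to the triples. Corresponding removals give closures with the same $H$- and $\mathsf{Goal}$ assertions. Thus the optimum is $c'$ iff $\mathcal A^\circ$ is positive for $\mathcal T_t$, and a witnessing repair gives an optimal solution.

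For the converse reduction, take the ABox built in the proof of Theorem 1 and add $u_P(x,a)$ and $u_Q(x,a)$ for every switch $x$. The result is consistent because it has no $\mathsf{On}$ assertion. Its optimum is $c'$ iff $\psi$ is satisfiable. ∎

**Proof of Theorem 2.** Put $d=j+1$ and

$$t(k)=\max_{1\le i\le k}\big\lceil2^{\lfloor i/d\rfloor}/i\big\rceil .$$

This function is admissible, and $\tau=t(\kappa(m))$ is in $\Theta(m^{1/d}/\log m)$. For large $m$, we have $(m/\tau)^\tau\le g_t(m)\le(m+1)^\tau$. Since $d\ge2$, it follows that $g_t(m)=2^{\Theta(m^{1/d})}$.

Correctly padded formulas thus have $O(\log^dN)$ variables. Trying all assignments and applying Theorem 1 solves alignment in time $2^{O(\log^dn)}=n^{O(\log^jn)}$.

Conversely, take a 3-CNF with $m$ variables and no repeated clauses, and pad it with $N=g_t(m)$. The reduction in Theorem 1 produces an alignment instance in time $2^{O(m^{1/d})}$. An algorithm with running time $n^{o(\log^jn)}$ would then decide 3SAT in time $2^{o(m)}$, contradicting ETH. ∎

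**Proof of Theorem 3.** *Membership in $\Sigma^0_2$.* Up to renaming of new symbols, only finitely many results lie within a given cost of the input. Consistency and entailment are decidable [2]. So the threshold problems are decidable uniformly in the TBox. Both properties say that some clocked polynomial-time machine, with an oracle in the case of NP-hardness, is correct on all inputs. They are therefore in $\Sigma^0_2$.

For hardness, we use the fact that it is $\Sigma^0_2$-complete to decide whether a given enumerating machine $E$ lists only finitely many distinct words [18]. Let $w(k)$ be the number of distinct words that $E$ lists in its first $k$ steps.

*Item 3.* The function $w$ is admissible, and $\mathcal T_w$ can be computed from $E$. By Lemma 1 and Theorem 1, alignment for $\mathcal T_w$ is NP-hard iff $w$ is bounded, that is, iff $E$ lists finitely many words.

*Items 1 and 2.* Let $M_1,M_2,\dots$ be an effective list of clocked polynomial-time machines that covers P. Consider the following procedure with an oracle for a function $t$. For $i=1,2,\dots$, it searches all strings in order for one on which $M_i$ disagrees with $\mathrm{SAT}_t$, deciding the latter by brute force. When it finds one, $M_i$ is *refuted* and the procedure continues with $i+1$.

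Oracle arguments are written in unary, so the first $k$ steps only ask for values $t(k')$ with $k'<k$. Each answer overwrites the previous one. Let $f(k)$ be the number of machines refuted in these $k$ steps. Starting from $t(0)=f(0)=0$, define

$$t(k)=\begin{cases}2^k&\text{if }f(k)>f(k-1)\text{ or }f(k)\ge w(k),\\ t(k-1)&\text{otherwise.}\end{cases}$$

This recursion is well defined, and $t$ is nondecreasing. To compute $t(k)$, go through the arguments $1,\dots,k$ and store one bit for each, recording which case applied. These bits determine all earlier values of $t$. Each simulation of the procedure and of $E$ takes space $O(k)$, with a constant computable from $E$. Thus $t$ is admissible, and $\mathcal T_t$ can be computed from $E$.

The first case of the definition applies infinitely often. Otherwise $t$ would be bounded, so $\mathrm{SAT}_t$ would be NP-complete and hence outside P. Every $M_i$ would then be refuted. So $f$ would increase infinitely often, and the first case would apply infinitely often after all. In particular, $t$ is unbounded.

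Suppose that $E$ lists finitely many words, so that $w$ is eventually equal to some $w_\infty$. If $f$ stayed below $w_\infty$, the first case would apply only finitely often. Since $f$ is nondecreasing, we get $f(k)\ge w_\infty$, and hence $t(k)=2^k$, for almost all $k$. By Lemma 1, $\mathrm{SAT}_t\in\mathrm P$.

Suppose that $E$ lists infinitely many words. If $f$ were bounded, the first case would again apply only finitely often. So every $M_i$ is refuted, and $\mathrm{SAT}_t\notin\mathrm P$. Since $t$ is unbounded, Lemma 1 shows that $\mathrm{SAT}_t$ is not NP-hard.

By Theorem 1, alignment for $\mathcal T_t$ is in P if $E$ lists finitely many words, and is NP-intermediate otherwise. This proves Item 2. Any $E$ that lists infinitely many words gives Item 1. ∎
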